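# AN EXACT GLIVENKO-CANTELLI LIMIT AND SHARP CONVERSES FOR EXCHANGEABLE BOOTSTRAPS

Claude

*Autonomous unpublished manuscript*

Wellner (2001) characterized the Glivenko-Cantelli classes with integrable centered envelope by an almost sure law of large numbers for the exchangeable bootstrap, under moment and non-degeneracy conditions on the weights. We consider all nonnegative weights $W_{n1},\dots,W_{nn}$ that sum to $n$ and have a common distribution. When the largest weight is $o_p(n)$ and the envelope is integrable, we find the exact asymptotic value of the uniform distance between the bootstrap and empirical measures, whether or not the class is Glivenko-Cantelli. We then show that Wellner's characterization holds for all classes if and only if the largest weight is $o_p(n)$ and $E|W_{n1}-1|$ is bounded away from zero along a sequence of sample sizes with bounded successive ratios. We also prove the converse halves of his two conjectured Donsker theorems. Among exchangeable weights satisfying Hájek's conditions, we determine exactly those for which each of these converses holds.

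*AMS subject classifications:* Primary 60F15, 60F17; secondary 62G09.

*Keywords and phrases:* bootstrap, converse, Donsker class, empirical process, exchangeable weights, Glivenko-Cantelli class, multiplier inequalities, subsampling.

## 1 Introduction

Giné and Zinn (1990) showed that the limit theorems for Efron's bootstrap of the general empirical process can be read in both directions. For the exchangeably weighted bootstraps of Mason and Newton (1992), the direct halves are due to Praestgaard and Wellner (1993) and Van der Vaart and Wellner (1996). Wellner (2001) proved the Glivenko-Cantelli converse, assuming that the weights have bounded second moments and that $E|W_{n1}-1|$ has a positive limit. He left the Donsker converses as conjectures. His hypotheses exclude, for example, the $m$ out of $n$ bootstrap with $m=o(n)$.

We strengthen his Glivenko-Cantelli theorem in two ways (Section 3). Let the weights be nonnegative, with sum $n$ and a common distribution; exchangeability is not needed. First, if $\max_iW_{ni}=o_p(n)$ and the class $\mathcal F$ has an integrable centered envelope, then

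$$\|\widehat{\mathbb P}_n^W-\mathbb P_n\|_{\mathcal F}^*-\frac{\Delta}{2n}\sum_{i=1}^n|W_{ni}-1|\to0$$

in conditional mean, for almost every data sequence. The constant $\Delta$ is the limiting expected distance between two independent empirical measures. It vanishes exactly for Glivenko-Cantelli classes. Second, we give necessary and sufficient conditions on the weights for Wellner's equivalence to hold for all classes. No second moment appears in them.

Section 4 proves the conjectured Donsker converses. Within the exchangeable weights satisfying Hájek's conditions, it also identifies the exact range of each. The almost sure converse requires the same non-degeneracy condition as the Glivenko-Cantelli converse. The converse in probability requires a strictly weaker one, which some subsampling schemes nevertheless violate. The multiplier inequalities behind these results are in Section 2. We impose no measurability conditions on suprema, and all our counterexamples are countable classes.

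For bootstrapped means with general resample sizes, see Arcones and Giné (1989) and the survey by Csörgő and Rosalsky (2003). Converse Donsker theorems for other kinds of resampling have been proved by Davezies, D'Haultfœuille and Guyonvarch (2021) for exchangeable arrays of data, and by Lin and Han (2026) for generative bootstraps. Both assume conditions on the envelope, and neither treats general exchangeable weights.

## 2 Multiplier inequalities: matching bounds and a bound for tails

Let $X_1,X_2,\dots$ be i.i.d. $P$ on $(\mathcal X,\mathcal A)$, and let $X_1',X_2',\dots$ be an independent copy. Their empirical measures are $\mathbb P_n$ and $\mathbb P_n'$. These variables are coordinates of a product probability space. All multipliers and weights are defined on a further factor. We write $P_W,E_W$ for integration over that factor, $E(\cdot\mid W)$ for conditioning on it, and $\Pr$ for the joint probability.

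The minimal measurable majorant of $T$, with respect to all the variables, is denoted by $T^*$, and we take $T^*\ge T$ everywhere. We use the following facts from Van der Vaart and Wellner (1996), Section 1.2: $(S+T)^*\le S^*+T^*$; $(1\{T>t\})^*=1\{T^*>t\}$; and taking majorants commutes with coordinate projections and with permutations of identically distributed coordinates.

For a class $\mathcal F$ of $P$-integrable functions, let $\|z\|_{\mathcal F}=\sup_{f\in\mathcal F}|z(f)|$, and put

$$Z_i=\delta_{X_i}-P,\qquad F=\Big(\sup_{f\in\mathcal F}|f-Pf|\Big)^*,\qquad \Delta_k=E^*\|\mathbb P_k-\mathbb P_k'\|_{\mathcal F}.$$

We begin with the known lower bound.

**Lemma 2.1** *(Lower bound for exchangeable multipliers). Let $PF<\infty$, let $(\xi_1,\dots,\xi_n)$ be exchangeable, and let $\epsilon_1,\dots,\epsilon_n$ be independent Rademacher variables, independent of the data. Then*

$$\tfrac12E|\xi_1|\;E^*\Big\|\sum_{i=1}^n\epsilon_iZ_i\Big\|_{\mathcal F}\le E^*\Big\|\sum_{i=1}^n\xi_iZ_i\Big\|_{\mathcal F}.$$

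This is the left half of Lemma 2.2 of Wellner (2001). Other comparisons of expectations appear in Praestgaard and Wellner (1993), Fromont (2007), Arlot, Blanchard and Roquain (2010), Han and Wellner (2019), and Maillard and Saumard (2026). To identify a limit we need upper and lower bounds with the same leading constant. The next lemma obtains them from convexity and permutation symmetry, in the manner of Marshall and Proschan (1965). For exchangeable multipliers, the averaged form of its lower bound is an intermediate step in Wellner's proof of Lemma 2.1.

**Lemma 2.2** *(Matching multiplier inequalities). Suppose that $PF<\infty$. Then $\Delta_k$ decreases to a finite limit $\Delta$, and*

$$E^*\|\mathbb P_k-P\|_{\mathcal F}\le\Delta_k\le2E^*\|\mathbb P_k-P\|_{\mathcal F}.\tag{1}$$

*Let $a\in\mathbb R^n$ satisfy $\sum_ia_i=0$, and put $s=\frac12\sum_i|a_i|$. Then for every $k\ge1$,*

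$$s\Delta_n\le E^*\Big\|\sum_{i=1}^na_i\delta_{X_i}\Big\|_{\mathcal F}\le s\Delta_k+k\Delta_1\max_i|a_i|.\tag{2}$$

*If $a$ is a random vector of multipliers with sum zero, the same bounds hold almost surely for $E(\|\sum_ia_i\delta_{X_i}\|_{\mathcal F}^*\mid W)$.*

**Proof** The right side of (1) is the triangle inequality. For the left side, integrate $\|\mathbb P_k-\mathbb P_k'\|_{\mathcal F}^*$ over the primed variables. The result is a measurable majorant of $\|\mathbb P_k-P\|_{\mathcal F}$.

For probability vectors $u,v\in\mathbb R^n$, set

$$\psi(u,v)=E^*\Big\|\sum_iu_i\delta_{X_i}-\sum_iv_i\delta_{X_i'}\Big\|_{\mathcal F}\le2PF.$$

This function is convex, and it is invariant under separate permutations of $u$ and $v$. Averaging over the permutations gives $\psi(u,v)\ge\Delta_n$.

For $k\le n$, the extreme points of $\{u:0\le u_i\le1/k,\ \sum_iu_i=1\}$ are the vectors with $k$ coordinates equal to $1/k$. At any pair of these, $\psi$ equals $\Delta_k$. Hence $\Delta_n\le\Delta_k$, and $\psi(u,v)\le\Delta_k$ whenever all coordinates of $u$ and $v$ are at most $1/k$. In particular $\psi\le\Delta_1$ everywhere.

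To prove (2), assume $s>0$ and write $a=s(u-v)$, where $u,v$ are probability vectors with disjoint supports. Interchanging $X_i$ and $X_i'$ on the support of $v$ shows that the middle term of (2) is $s\psi(u,v)$. This gives the lower bound. If $k\max_i|a_i|\le s$, the middle term is at most $s\Delta_k$. Otherwise it is at most $s\Delta_1\le k\Delta_1\max_i|a_i|$.

Now let $a$ be random, and write $H=\|\sum_ia_iZ_i\|_{\mathcal F}^*$. For fixed $q\in\mathbb R^n$ put $\varphi(q)=E^*\|\sum_iq_iZ_i\|_{\mathcal F}$. It suffices to show that $E(H\mid W)=\varphi(a)$ almost surely. Each section of $H$ is a measurable majorant, so $E(H\mid W)\ge\varphi(a)$. Conversely, choose a measurable function $q$ of $a$, with countably many values $q^l$, such that $\sum_i|a_i-q_i|\le\eta$. Then, almost surely,

$$H\le\sum_l1\{q=q^l\}\Big\|\sum_iq_i^lZ_i\Big\|_{\mathcal F}^*+\sum_i|a_i-q_i|F(X_i).$$

Thus $E(H\mid W)\le\varphi(q)+\eta PF\le\varphi(a)+2\eta PF$. Let $\eta\downarrow0$. ∎

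The obstacle to the Donsker converses in Wellner (2001) was the uniform integrability needed to use Lemma 2.1. A bound for tails avoids it. The proof below is the standard argument for the contraction principle; compare Ledoux and Talagrand (1991), Theorem 4.4. Write $a_{(k)}$ for the $k$th largest of $|a_1|,\dots,|a_n|$, with $a_{(k)}=0$ for $k>n$.

**Lemma 2.3** *(Multiplier inequality for tails). For any class $\mathcal G$ of measurable functions, any random vector $a\in\mathbb R^n$ of multipliers, and any $k\le n$ and $\alpha,t>0$,*

$$\Pr(a_{(k)}\ge\alpha)\,{\Pr}^*\Big(\alpha\Big\|\sum_{i=1}^k(\delta_{X_i}-\delta_{X_i'})\Big\|_{\mathcal G}>2t\Big)\le4\,{\Pr}^*\Big(\Big\|\sum_{i=1}^na_i\delta_{X_i}\Big\|_{\mathcal G}>t\Big).$$

**Proof** First fix $a$ with $a_{(k)}\ge\alpha$, and relabel so that $\alpha\le|a_1|\le\dots\le|a_k|$. Put $Y_i=\delta_{X_i}-\delta_{X_i'}$ and $S_j=\sum_{i\le j}|a_i|Y_i$. Let $\theta_j=\alpha/|a_j|$ for $j\le k$, and let $\theta_{k+1}=0$. Summation by parts gives

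$$\alpha\Big\|\sum_{i=1}^kY_i\Big\|_{\mathcal G}=\Big\|\sum_{j=1}^k(\theta_j-\theta_{j+1})S_j\Big\|_{\mathcal G}\le\max_{j\le n}\|S_j\|_{\mathcal G}.$$

Lévy's inequality for independent symmetric processes (Van der Vaart and Wellner (1996), Proposition A.1.2) states that

$${\Pr}^*\Big(\max_{j\le n}\|S_j\|_{\mathcal G}>2t\Big)\le2\,{\Pr}^*(\|S_n\|_{\mathcal G}>2t).$$

Interchanging $X_i$ and $X_i'$ where $a_i<0$ turns $S_n$ into $\sum_ia_iY_i$. By the triangle inequality, the right side is therefore at most $4\Pr^*(\|\sum_ia_i\delta_{X_i}\|_{\mathcal G}>t)$.

For random $a$, apply this bound to each section of the joint measurable majorant, and integrate over $\{a_{(k)}\ge\alpha\}$. ∎

## 3 Bootstrap Glivenko-Cantelli theorems: the limit and the exact conditions

For weights $\underline W_n=(W_{n1},\dots,W_{nn})$, put

$$\widehat{\mathbb P}_n^W=\frac1n\sum_{i=1}^nW_{ni}\delta_{X_i},\qquad\xi_{ni}=W_{ni}-1,\qquad b_n=E|\xi_{n1}|.$$

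Wellner (2001) works under the following conditions.

**A1.** Each $\underline W_n$ is exchangeable.

**A2.** The $W_{ni}$ are nonnegative and sum to $n$.

**A3.** $\max_iW_{ni}/n\to0$ in probability.

**A4.** $b_n$ has a positive limit, and $\limsup_nE\xi_{n1}^2<\infty$.

**Theorem 3.1** *(Wellner's Glivenko-Cantelli theorem). Under A1-A4, the following are equivalent:*

*(a) $PF<\infty$ and $\|\mathbb P_n-P\|_{\mathcal F}^*\to0$ in probability.*

*(b) Almost surely, $P_W(\|\widehat{\mathbb P}_n^W-\mathbb P_n\|_{\mathcal F}^*>\varepsilon)\to0$ for every $\varepsilon>0$.*

**Proof** See Wellner (2001), Theorem 3.3. ∎

The original (b) also requires $E_W\{h(T_n)^*-h(T_n)_*\}\to0$ almost surely, where $T_n=\|\widehat{\mathbb P}_n^W-\mathbb P_n\|_{\mathcal F}$ and $h:\mathbb R\to[0,1]$ is any $1$-Lipschitz function. This follows from (b) as stated, since $|h(T_n)-h(0)|\le1\wedge T_n^*$.

We replace A1 and A4 by two weaker conditions.

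**A1′.** For each $n$, the variables $W_{n1},\dots,W_{nn}$ have the same distribution.

**A4′.** There are $b>0$ and $K<\infty$ such that $\max_{m\le n\le Km}b_n\ge b$ for all large $m$.

Let

$$\tau_n=\frac1{2n}\sum_{i=1}^n|W_{ni}-1|.$$

Under A1′ and A2, this is the total variation distance between $\underline W_n/n$ and the uniform weights. Thus $0\le\tau_n\le1$ and $b_n=2E\tau_n\le2$.

**Theorem 3.2** *(Exact limit for the weighted bootstrap). Suppose that A1′, A2 and A3 hold and that $PF<\infty$. Then, with $\Delta=\lim_kE^*\|\mathbb P_k-\mathbb P_k'\|_{\mathcal F}$,*

$$E_W\Big|\,\|\widehat{\mathbb P}_n^W-\mathbb P_n\|_{\mathcal F}^*-\tau_n\Delta\,\Big|\to0\qquad\text{almost surely.}\tag{3}$$

*Moreover, $\Delta=0$ if and only if (a) holds.*

**Proof** The variables $\|\mathbb P_n-P\|_{\mathcal F}^*\le\mathbb P_nF$ are uniformly integrable, so the last assertion follows from (1).

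Write $a_i=\xi_{ni}/n$, $\mu_n=\max_i|a_i|$ and $H_n=\|\sum_ia_i\delta_{X_i}\|_{\mathcal F}^*$. Let $U_n$ be the left side of (3). We have $\mu_n\le\max_iW_{ni}/n\le1$, so $\mu_n\to0$ in probability.

We shall use the following observation. If replacing $X_i$ by $X_i'$ changes a bounded measurable function $g(X_1,\dots,X_n)$ by at most $d_i$ almost surely, then the $i$th Doob martingale difference of $g$ is bounded by $d_i$. Indeed, up to sign, that difference is the conditional expectation of the change given $X_1,\dots,X_i$.

Suppose first that $|f|\le M$ for all $f\in\mathcal F$. Replacing $X_i$ by $X_i'$ changes $\|\sum_la_l\delta_{X_l}\|_{\mathcal F}$ by at most $2M|a_i|$. This bound is measurable, so it also holds almost surely for the change in $H_n$. Consequently

$$\operatorname{Var}(H_n\mid W)\le4M^2\sum_ia_i^2\le8M^2\mu_n.$$

By Lemma 2.2, for every $k$,

$$0\le E(H_n\mid W)-\tau_n\Delta\le\Delta_k-\Delta+k\Delta_1\mu_n.$$

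It follows that

$$EU_n\le M\,E\sqrt{8\mu_n}+\Delta_k-\Delta+k\Delta_1E\mu_n.$$

Letting $n\to\infty$ and then $k\to\infty$ shows that $EU_n\to0$.

Replacing $X_i$ by $X_i'$ changes $U_n$ by at most $2ME|a_i|$ almost surely, and by A1′ this is at most $4M/n$. The Azuma-Hoeffding inequality gives

$$\Pr(U_n>EU_n+t)\le\exp\{-nt^2/(32M^2)\}.$$

The Borel-Cantelli lemma now proves (3) for uniformly bounded classes.

In general, replace each $f$ by $f-Pf$. This changes neither $H_n$ nor $\Delta$, and now $|f|\le F$. Let a superscript $M$ refer to the class $\{f1\{F\le M\}:f\in\mathcal F\}$, and put $R_M=F1\{F>M\}$. Then, almost surely,

$$|H_n-H_n^M|\le\sum_i|a_i|R_M(X_i),\qquad|\Delta-\Delta^M|\le2PR_M.$$

Hence $U_n\le U_n^M+2\mathbb P_nR_M+2PR_M$. By the bounded case and the strong law, $\limsup_nU_n\le4PR_M$ almost surely. Let $M\to\infty$. ∎

It remains to decide when the bootstrap forces the envelope to be integrable. The next two lemmas do this, and they include the exponent $p=2$ for use in Section 4. The first follows the symmetrization and Borel-Cantelli argument of Wellner (2001). Where he uses a second moment and the Paley-Zygmund inequality, we use the bound $\xi_{ni}\ge-1$.

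**Lemma 3.3** *(Integrability of the envelope). Suppose that A1′, A2 and A4′ hold, with $b$ as in A4′, and let $p\in\{1,2\}$. If for some $0<t<\infty$*

$$\limsup_{n\to\infty}P_W\Big(\Big\|\sum_{i=1}^n\xi_{ni}\delta_{X_i}\Big\|_{\mathcal F}^*>tn^{1/p}\Big)\le\frac b{10}\qquad\text{almost surely,}\tag{4}$$

*then $PF^p<\infty$.*

**Proof** Call $n$ good if $b_n\ge b$. We have $E\xi_{ni}=0$, and the negative part $\xi_{ni}^-$ is at most $1$. For good $n$, therefore, $b/2\le E\xi_{ni}^-\le b/4+\Pr(\xi_{ni}^-\ge b/4)$. Thus

$$\Pr(|\xi_{ni}|\ge b/4)\ge b/4,\qquad i\le n.\tag{5}$$

Let $r_n(x)$ be the probability in (4) at the data sequence $x$. For sequences $x,x'$ and a sequence of signs $\epsilon$, let $x_i^\epsilon$ equal $x_i$ if $\epsilon_i=1$ and $x_i'$ otherwise. With independent Rademacher signs, define the measurable function

$$q_n(x,x')=E_\epsilon\,r_n(x^\epsilon).$$

The sequence $X^\epsilon$ has law $P^\infty$. Hence (4), Fubini's theorem and the reverse Fatou lemma give $\limsup_nq_n(X,X')\le b/10$ almost surely.

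Put $d(y,y')=\sup_{f\in\mathcal F}|f(y)-f(y')|$. Reversing $\epsilon_i$ preserves the law of $\epsilon$ and changes $\sum_l\xi_{nl}\delta_{x_l^\epsilon}$ by $\pm\xi_{ni}(\delta_{x_i}-\delta_{x_i'})$. So for every $x,x'$ and every $i\le n$,

$$P_W\big(|\xi_{ni}|\,d(x_i,x_i')>2tn^{1/p}\big)\le2q_n(x,x').$$

For good $n$, (5) now shows that $\max_{i\le n}d(x_i,x_i')\le8tn^{1/p}/b$ everywhere on the measurable set $\{q_n<b/8\}$. By minimality, the same bound holds for $d^*$ almost everywhere on this set.

For every large $i$ there is a good $n$ in $[i,Ki]$. Therefore, almost surely,

$$d^*(X_i,X_i')^p\le(8t/b)^pKi\qquad\text{for all large }i.$$

The variables on the left are i.i.d., so they are integrable by the second Borel-Cantelli lemma. Finally, $y\mapsto\int d^*(y,y')\,dP(y')$ is a measurable majorant of $\sup_f|f-Pf|$. Jensen's inequality gives $PF^p<\infty$. ∎

When A4′ fails, there are long ranges of $n$ in which the weights are nearly uniform. We arrange for the large values of the envelope to be first observed within those ranges.

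Call integers $2\le m_1<m_2<\cdots$ *admissible* if

$$b_n\le j^{-4}\qquad\text{whenever }m_j\le n\le j^4m_j.$$

If A4′ fails, an admissible sequence can be chosen recursively, with each term as large as desired. Let $P$ be uniform on $[0,1]$, and let $I_1,I_2,\dots$ be consecutive disjoint intervals of lengths $1/(j^2m_j)$, starting at $0$. For $p\in\{1,2\}$ put

$$f_j=(jm_j)^{1/p}1_{I_j},\qquad T_{nj}=n^{-1/p}\sum_{i=1}^n\xi_{ni}f_j(X_i).\tag{6}$$

The function $f_j$ depends only on $m_1,\dots,m_j$.

**Lemma 3.4** *(Classes with rare large values). Suppose that A1′ and A2 hold and that $(m_j)$ is admissible. Then $\mathcal F=\{f_j:j\ge1\}$ has $PF^p=\infty$. Almost surely, for all large $j$,*

$$\begin{aligned}T_{nj}&=0&&\text{for }n\le m_j,\\ E_W|T_{nj}|&\le2/j&&\text{for }m_j\le n\le j^4m_j,\\ \mathbb P_nf_j^p&\le2/j&&\text{for }n\ge j^4m_j.\end{aligned}\tag{7}$$

**Proof** We have $Pf_j^p=1/j$ and $Pf_j\le1$. Thus $P(F+1)^p\ge\sum_j1/j=\infty$.

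The probability that one of the first $m_j$ observations lies in $I_j$ is at most $j^{-2}$. The maximal inequality for the reverse martingale $\mathbb P_n(I_j)$ gives

$$\Pr\Big(\sup_{n\ge j^4m_j}\mathbb P_n(I_j)>2P(I_j)\Big)\le\frac1{j^4m_jP(I_j)}=j^{-2}.$$

Almost surely, neither event occurs for large $j$. This proves the first and third lines of (7). It also shows that at most $2j^2$ of the first $j^4m_j$ observations lie in $I_j$. In the middle range, therefore,

$$E_W|T_{nj}|\le(jm_j/n)^{1/p}\cdot2j^2b_n\le2/j.\qquad∎$$

In the next theorem, (a) and (b) are the statements of Theorem 3.1. The phrase "for all classes" means for every probability space $(\mathcal X,\mathcal A,P)$ and every class $\mathcal F$ of $P$-integrable functions.

**Theorem 3.5** *(Glivenko-Cantelli theorem with exact conditions on the weights). Suppose that A1′ and A2 hold. Then (a) and (b) are equivalent for all classes if and only if A3 and A4′ hold. More precisely:*

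*(i) (a) implies (b) for all classes if and only if A3 holds.*

*(ii) Under A3, (b) implies (a) for all classes with $PF<\infty$ if and only if $\limsup_nb_n>0$.*

*(iii) Under A3, (b) implies (a) for all classes if and only if A4′ holds.*

**Proof** (i) Sufficiency follows from Theorem 3.2 with $\Delta=0$. For exchangeable weights it is Lemma 3.6.16 of Van der Vaart and Wellner (1996).

Necessity is the counterpart of a result of Pruitt (1966) for nonrandom weights. Let $\mathcal F=\{f\}$, where $f$ takes the values $\pm1$ with equal probabilities, so that (a) holds. Given the weights, reversing the sign attached to the largest $|\xi_{ni}|$ shows that $|\sum_i\xi_{ni}f(X_i)|\ge\max_i|\xi_{ni}|$ with probability at least $1/2$. Hence (b) implies A3.

(ii) If (b) holds and $PF<\infty$, then (3) gives $\tau_n\Delta\to0$ in probability. By bounded convergence $b_n\Delta\to0$. If $\limsup_nb_n>0$, then $\Delta=0$ and (a) holds.

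If instead $b_n\to0$, then (3) gives (b) for every class with $PF<\infty$. This includes the indicators of finite unions of dyadic intervals under the uniform law, for which $\|\mathbb P_n-P\|_{\mathcal F}=1$.

(iii) Under A4′, (b) gives $PF<\infty$ by Lemma 3.3 with $p=1$. Then (a) follows from (ii).

Suppose that A4′ fails, and use (6) with $p=1$. Once $m_1,\dots,m_j$ are chosen, Theorem 3.2 applied to $\{f_j\}$ shows that $E_W|T_{nj}|\to0$ almost surely as $n\to\infty$. Choose the next admissible term $m_{j+1}$ so large that, with probability at least $1-2^{-j}$,

$$E_W|T_{nj}|\le2^{-j}\qquad\text{for all }n\ge m_{j+1}.\tag{8}$$

Almost surely, (7) and (8) hold for all $j\ge J$ once $J$ is large enough. Since $E_W|T_{nj}|\le2\mathbb P_nf_j$, (7) gives $E_W|T_{nj}|\le4/j$ for these $j$ and all $n$. For a given $n$, at most one $j$ satisfies $m_j<n<m_{j+1}$. Every other $j\ge J$ is covered by (8) or by the first line of (7). Thus

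$$E_W\|\widehat{\mathbb P}_n^W-\mathbb P_n\|_{\mathcal F}\le\sum_{j<J}E_W|T_{nj}|+\frac4J+2^{1-J}.$$

Letting $n\to\infty$ and then $J\to\infty$ proves (b). But (a) fails, because $PF=\infty$. ∎

**Examples.** For the $m$ out of $n$ bootstrap, with $m=m_n\le n$ and $m\to\infty$, the weights are $n/m$ times multinomial counts. Here $\tau_n$ is the fraction of observations never drawn, so $b_n=2(1-1/n)^m\ge1/2$ for $n\ge2$. Condition A3 holds because $E\sum_i(W_{ni}/n)^2\le1/m+1/n$. Hence (a) and (b) are equivalent, although $E\xi_{n1}^2=(n-1)/m$ may be unbounded. If $m/n\to\lambda$ and $PF<\infty$, the limiting distance in (3) is $e^{-\lambda}\Delta$.

Next let $W_{ni}=Y_i/\bar Y_n$, where the $Y_i$ are i.i.d., positive, integrable and nonconstant. Then A3 holds and $\tau_n\to E|Y_1-EY_1|/(2EY_1)>0$ almost surely. Again (a) and (b) are equivalent, with no second moment.

Finally, use Efron's weights when $n$ is a power of $2$, and $W_{ni}=1$ otherwise. Then A4′ holds. If powers of $2$ are replaced by factorials, the converse in (ii) holds and the converse in (iii) fails.

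## 4 Bootstrap Donsker theorems: converses and counterexamples

In this section $\mathcal F\subset\mathcal L_2(P)$, and $\sup_f|f(x)-Pf|<\infty$ for every $x$. Put

$$\mathbb G_n=\sqrt n(\mathbb P_n-P),\qquad a_{ni}=\frac{\xi_{ni}}{\sqrt n},\qquad\widehat{\mathbb G}_n^W=\sqrt n(\widehat{\mathbb P}_n^W-\mathbb P_n)=\sum_{i=1}^na_{ni}\delta_{X_i}.$$

Fix $c>0$, and let $BL_1$ be the set of $1$-Lipschitz functions from $\ell^\infty(\mathcal F)$ to $[0,1]$. We say that *the bootstrap converges in probability* if there is a tight $P$-Brownian bridge $\mathbb G_P$ in $\ell^\infty(\mathcal F)$ such that

$$\sup_{h\in BL_1}\big|E_Wh(\widehat{\mathbb G}_n^W)-Eh(c\mathbb G_P)\big|\to0\tag{9}$$

in outer probability and, for each $h\in BL_1$,

$$E_Wh(\widehat{\mathbb G}_n^W)^*-E_Wh(\widehat{\mathbb G}_n^W)_*\to0\tag{10}$$

in probability. We say that *the bootstrap converges almost surely* if (9) holds outer almost surely and (10) holds almost surely.

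The direct theorems of Praestgaard and Wellner (1993) assume A1, A2, $\sum_ia_{ni}^2\to c^2$ in probability, and uniform $L_{2,1}$ and weak second moment conditions on the weights. For suitably measurable Donsker classes they give convergence in probability, and almost sure convergence if also $PF^2<\infty$.

Wellner (2001), Theorems 4.3 and 4.4, conjectured both converses under these conditions on the weights together with $b_n\to b>0$. He proved the part asserting that $PF^2<\infty$. We do not revisit the direct halves. The converses need only A1′, A2 and either A4′ or the following condition, in which $a_{n(k)}$ is the $k$th largest of the $|a_{ni}|$.

**C1.** There is $\delta>0$ such that, for every large $k$, some $n\ge k$ satisfies $\Pr(a_{n(k)}\ge\delta/\sqrt k)\ge\delta$.

**Theorem 4.1** *(Converse Donsker theorems). Suppose that A1′ and A2 hold.*

*(i) If C1 holds and the bootstrap converges in probability, then $\mathcal F$ is $P$-Donsker.*

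*(ii) A4′ implies C1. If A4′ holds and the bootstrap converges almost surely, then $\mathcal F$ is $P$-Donsker and $PF^2<\infty$.*

*In particular, the converse halves of both conjectured theorems of Wellner (2001) are true.*

**Proof** (i) The quantity $E_Wh(\widehat{\mathbb G}_n^W)$ lies between the two terms in (10). Taking expectations in (9) and (10) therefore shows that $\widehat{\mathbb G}_n^W\Rightarrow c\mathbb G_P$ unconditionally.

Let $\rho(f,g)^2=\operatorname{Var}_P(f-g)$ and $\mathcal F_\eta=\{f-g:f,g\in\mathcal F,\ \rho(f,g)<\eta\}$. Weak convergence to a tight version of $c\mathbb G_P$, or of $\mathbb G_P$, is equivalent to convergence of the marginals together with total boundedness of $(\mathcal F,\rho)$ and asymptotic $\rho$-equicontinuity (Van der Vaart and Wellner (1996), Example 1.5.10). Thus $(\mathcal F,\rho)$ is totally bounded, and

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}{\Pr}^*(\|\widehat{\mathbb G}_n^W\|_{\mathcal F_\eta}>t)=0\qquad\text{for all }t>0.\tag{11}$$

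The marginals of $\mathbb G_k$ converge by the central limit theorem, so it remains to prove (11) for $\mathbb G_k$.

Let $\mathbb G_k'$ be the empirical process of the primed sample, and let $\eta^2\le\varepsilon^2/2$. By Chebyshev's inequality, $\Pr(|\mathbb G_k'g|\le\varepsilon)\ge1/2$ for each $g\in\mathcal F_\eta$. So for every sample with $\|\mathbb G_k\|_{\mathcal F_\eta}>2\varepsilon$, the conditional probability that $\|\mathbb G_k-\mathbb G_k'\|_{\mathcal F_\eta}^*>\varepsilon$ is at least $1/2$.

Take $n(k)\ge k$ from C1, and apply Lemma 2.3 with $\alpha=\delta/\sqrt k$. This gives

$${\Pr}^*(\|\mathbb G_k\|_{\mathcal F_\eta}>2\varepsilon)\le2\,{\Pr}^*(\|\mathbb G_k-\mathbb G_k'\|_{\mathcal F_\eta}>\varepsilon)\le\frac8\delta\,{\Pr}^*\big(\|\widehat{\mathbb G}_{n(k)}^W\|_{\mathcal F_\eta}>\delta\varepsilon/2\big).$$

Let $k\to\infty$ and then $\eta\downarrow0$, and use (11).

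(ii) Put $\beta=b/4$. If $b_n\ge b$, then by (5) the number of $i$ with $|\xi_{ni}|\ge\beta$ has mean at least $\beta n$. This number is at most $n$, so it is at least $\beta n/2$ with probability at least $\beta/2$. For large $k$, A4′ supplies such an $n$ with $2k/\beta\le n\le3Kk/\beta$. With probability at least $\beta/2$ we then have

$$a_{n(k)}\ge\frac\beta{\sqrt n}\ge\frac{\beta^{3/2}}{\sqrt{3Kk}}.$$

This proves C1, and the Donsker property follows from (i).

Now let $h(z)=1\wedge(\|z\|_{\mathcal F}-t+1)^+$. Then $1\{\|\widehat{\mathbb G}_n^W\|_{\mathcal F}^*>t\}\le h(\widehat{\mathbb G}_n^W)^*$ almost surely. By (9) and (10),

$$\limsup_nP_W(\|\widehat{\mathbb G}_n^W\|_{\mathcal F}^*>t)\le Eh(c\mathbb G_P)\qquad\text{almost surely.}$$

The right side is at most $b/10$ for large $t$. Lemma 3.3 with $p=2$ gives $PF^2<\infty$. ∎

We next show that neither hypothesis can be weakened. We work with exchangeable weights satisfying Hájek's conditions, the usual conditions for bootstrapping a single mean.

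**C2.** $\sum_ia_{ni}^2\to c^2$ and $\max_i|a_{ni}|\to0$, both in probability.

Given their ordered values, exchangeable weights are arranged by a uniform random permutation. Under A1 and A2, for numbers $y_1,\dots,y_n$ and $n\ge2$, this gives

$$E\Big[\Big(\sum_ia_{ni}y_i\Big)^2\,\Big|\,\text{ordered weights}\Big]=\frac1{n-1}\sum_ia_{ni}^2\sum_i(y_i-\bar y_n)^2.\tag{12}$$

We also use Hájek's central limit theorem (Van der Vaart and Wellner (1996), Lemma 3.6.15). Under A1, A2 and C2, if $(y_i)$ is bounded and $n^{-1}\sum_{i\le n}(y_i-\bar y_n)^2\to\sigma^2$, then

$$\sum_{i=1}^na_{ni}y_i\Rightarrow N(0,c^2\sigma^2).\tag{13}$$

When $\sigma=0$, this follows from (12).

**Lemma 4.2** *(A criterion for almost sure convergence). Suppose that A1, A2 and C2 hold. Let $\mathcal F=\bigcup_j\mathcal F_j$, where each $\mathcal F_j$ is a finite class of bounded functions, $\sup_{f\in\mathcal F}P|f|<\infty$, and $\max_{f\in\mathcal F_j}|f(x)|\to0$ for every $x$. If, almost surely,*

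$$\lim_{J\to\infty}\limsup_{n\to\infty}P_W\Big(\sup_{j\ge J}\|\widehat{\mathbb G}_n^W\|_{\mathcal F_j}>\varepsilon\Big)=0\qquad\text{for all }\varepsilon>0,\tag{14}$$

*then the bootstrap converges almost surely.*

**Proof** The process $\widehat{\mathbb G}_n^W$ is a Borel random element of the separable space $c_0(\mathcal F)$. Hence the difference in (10) is zero and the supremum in (9) is measurable.

Fix a data sequence for which (14) holds and $\mathbb P_nf\to Pf$, $\mathbb P_n(fg)\to P(fg)$ for all $f,g\in\mathcal F$. Almost every sequence has these properties. By (13) and the Cramér-Wold device, the conditional marginals converge to those of $c\mathbb G_P$. Together with (14), this makes the conditional laws tight in $c_0(\mathcal F)$. They therefore converge weakly to a tight version of $c\mathbb G_P$. On a separable space weak convergence implies convergence in the bounded Lipschitz metric, which is (9). ∎

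**Theorem 4.3** *(Necessity of the conditions on the weights). Suppose that A1, A2 and C2 hold, and let $P$ be uniform on $[0,1]$.*

*(i) If C1 fails, the bootstrap converges almost surely for some countable, uniformly bounded class that is not $P$-Donsker.*

*(ii) If A4′ fails, the bootstrap converges almost surely for some countable class with $PF^2=\infty$.*

*Thus, for these weights, the converse in probability holds for all classes if and only if C1 holds. The almost sure converse holds for all classes if and only if A4′ holds.*

**Proof** Put $C=c+1$ and $\Omega_n=\{\sum_ia_{ni}^2\le C^2\}$. By C2, $\Pr(\Omega_n^c)\to0$.

(i) Since C1 fails, there are integers $k_j\uparrow\infty$ such that, with $\eta_j=j^{-4}k_j^{-1/2}$,

$$\Pr(a_{n(k_j)}\ge\eta_j)\le j^{-4}\qquad\text{for all }n.\tag{15}$$

Put $L_j=j^4k_j$. Partition $[0,1]$ into $N_j\ge2L_j$ intervals of equal length, called cells, where $N_j$ is chosen below. Define

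$$\mathcal F_j=\Big\{\frac{1_A}{j\sqrt{k_j}}:A\text{ is a union of at most }L_j\text{ cells}\Big\},\qquad\mathcal F=\bigcup_j\mathcal F_j.$$

At $n=L_j$, take $A$ to be the union of the occupied cells. Then $\mathbb P_n(A)=1$ and $P(A)\le1/2$, so $\|\mathbb G_{L_j}\|_{\mathcal F}\ge j/2$. Hence $\mathcal F$ is not Donsker. We now choose the $N_j$ so that (14) holds.

Fix $j$, and drop it from $k,\eta,L,N$. For $\lambda>0$ put

$$V=\lambda C\sqrt k+\lambda^2C^2e^{\lambda\eta}.$$

Choose $\lambda$ so large that $2V/(\cosh(2\lambda\eta)-1)\le j^{-2}$. Let $n_D$ be the number of $X_1,\dots,X_n$ in the cell $D$. For large $N$, with probability at least $1-j^{-2}$,

$$n_D\le\max(1,n/V)\qquad\text{for all }n\text{ and all cells }D.\tag{16}$$

To see this, use the classical Glivenko-Cantelli theorem to choose $m$ such that, with probability at least $1-j^{-2}/2$, we have $|\mathbb P_n(I)-P(I)|\le1/(2V)$ for all intervals $I$ and all $n\ge m$. Take $N\ge\max(2L,2V,j^2m^2)$. On that event (16) holds for $n\ge m$. The probability that two of the first $m$ observations share a cell is at most $m^2/(2N)\le j^{-2}/2$, which takes care of $n<m$.

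Fix data satisfying (16). Condition on ordered weights in the event $\Omega_n\cap\{a_{n(k)}<\eta\}$, and put

$$\tilde a_i=a_{ni}1\{|a_{ni}|<\eta\},\qquad S_D=\sum_i\tilde a_i1_D(X_i).$$

Fewer than $k$ coefficients have been removed, so $\sum_i|a_{ni}-\tilde a_i|\le C\sqrt k$. Since $\sum_ia_{ni}=0$, also $|\sum_i\tilde a_i|\le C\sqrt k$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives

$$\frac1n\sum_ie^{\pm\lambda\tilde a_i}\le1+\frac Vn.$$

If $n_D\le1$, then $|S_D|\le\eta$. For every other cell $Vn_D/n\le1$, and $S_D$ is the sum of a sample of size $n_D$ drawn without replacement from the $\tilde a_i$. By Hoeffding (1963), Theorem 4, the mean of a continuous convex function of such a sum is at most its value under sampling with replacement. Thus, conditionally,

$$E\cosh(\lambda S_D)-1\le e^{Vn_D/n}-1\le2Vn_D/n.$$

These bounds sum to at most $2V$. By Markov's inequality and the choice of $\lambda$, we have $\max_D|S_D|\le2\eta$ with conditional probability at least $1-j^{-2}$. In that case

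$$\|\widehat{\mathbb G}_n^W\|_{\mathcal F_j}\le\frac{C\sqrt k+2\eta L}{j\sqrt k}=\frac{C+2}j.$$

By the Borel-Cantelli lemma, almost surely (16) holds for all large $j$. Using (15), we get, for all large $J$ and all $n$,

$$P_W\Big(\sup_{j\ge J}\|\widehat{\mathbb G}_n^W\|_{\mathcal F_j}>\frac{C+2}J\Big)\le\Pr(\Omega_n^c)+\sum_{j\ge J}(j^{-4}+j^{-2}).$$

This proves (14), and Lemma 4.2 applies.

(ii) Use (6) with $p=2$, so that $T_{nj}=\widehat{\mathbb G}_n^Wf_j$ and $\operatorname{Var}_Pf_j\le1/j$. Put $e_j=\exp\{-\sqrt j/(2c^2)\}$. Once $m_1,\dots,m_j$ are chosen, (13) gives

$$\limsup_nP_W(|T_{nj}|\ge j^{-1/4})\le2e_j\qquad\text{almost surely.}$$

Choose the next admissible term $m_{j+1}$ so large that, with probability at least $1-2^{-j}$,

$$P_W(|T_{nj}|\ge j^{-1/4})\le3e_j\qquad\text{for all }n\ge m_{j+1}.\tag{17}$$

Almost surely, (7) and (17) hold for all $j\ge J$ once $J$ is large enough. Given $\varepsilon>0$, take $J$ so large that also $J^{-1/4}\le\varepsilon$.

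For a given $n$, at most one $j\ge J$ is covered neither by (17) nor by the first line of (7). For that $j$, either $E_W|T_{nj}|\le2/j$, or else (12) and the third line of (7) give $E_W(T_{nj}^21_{\Omega_n})\le4C^2/j$. Therefore

$$P_W\Big(\sup_{j\ge J}|T_{nj}|>\varepsilon\Big)\le3\sum_{j\ge J}e_j+\frac2{J\varepsilon}+\frac{4C^2}{J\varepsilon^2}+\Pr(\Omega_n^c).$$

This gives (14) with $\mathcal F_j=\{f_j\}$. The bootstrap converges almost surely by Lemma 4.2, and $PF^2=\infty$ by Lemma 3.4.

The two equivalences follow by combining (i) and (ii) with Theorem 4.1. ∎

**Example.** Draw $m=m_n\le n/2$ observations without replacement, where $m_n\to\infty$. Let $B_i$ indicate that $X_i$ is drawn. The standardized subsampling process corresponds to

$$a_{ni}=\frac{B_i-m/n}{\sqrt{m(1-m/n)}},\qquad W_{ni}=1+\sqrt n\,a_{ni}.$$

These weights satisfy A1, A2 and C2 with $c=1$, and $b_n=2\sqrt{(m/n)(1-m/n)}$. Moreover,

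$$\sqrt{\frac k{2m}}\le\sqrt k\,a_{n(k)}\le\sqrt{\frac km}\quad(k\le m),\qquad\sqrt k\,a_{n(k)}\le\sqrt{\frac{2m}k}\quad(k>m).$$

So C1 holds exactly when the distinct values of $m_n$, listed in increasing order, have bounded successive ratios. Condition A4′ fails whenever $m_n=o(n)$.

All three possibilities therefore occur. With $m_n=\lfloor n/2\rfloor$, almost sure convergence forces both the Donsker property and $PF^2<\infty$. With $m_n=\lfloor\sqrt n\rfloor$, it forces the first but not the second. If $m_n$ is the largest factorial not exceeding $n/2$, subsampling converges almost surely to the Brownian bridge on a uniformly bounded class whose empirical process is not bounded in probability.
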